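# A Short Proof of Asymptotic Normality for Multivariate Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local-polynomial estimator of a treatment effect at a point of the assignment boundary in a regression discontinuity design with several running variables. Sawada, Ishihara, Kurisu and Matsuda proved that this estimator is asymptotically normal when each running variable has its own bandwidth. Their proof, like the others we know, treats the Gram matrix, the noise and the bias by separate arguments. We show that one limit of a characteristic function gives all three, jointly on both sides of the boundary. The proof bounds the variance of no sum and invokes neither a law of large numbers nor a central limit theorem. It holds under the original assumptions, for every dimension and polynomial order, and it also covers right-angled corners.

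## 1 Introduction

In a regression discontinuity (RD) design, a known rule applied to the running variables decides who is treated. For example, a grant may depend on both an exam score and household income. The cutoff is then a boundary, and the treatment effect may vary along it. Sawada, Ishihara, Kurisu & Matsuda (2024), henceforth SIKM, estimate the effect at a boundary point by fitting a local polynomial on each side, with one bandwidth per coordinate. Their main theorem gives the limiting distribution on which their bandwidth selector rests.

Existing proofs of such results work with three sums: a Gram matrix, a weighted sum of errors, and a weighted sum of Taylor remainders. SIKM follow this route, building on Ruppert & Wand (1994), Masry (1996) and Gu, Li & Yang (2015).

Two familiar variants shorten parts of it. One conditions on the running variables and proves normality around the conditional mean, as in Noack, Olma & Rothe (2026). One must then still control the random weights and find the limits of the conditional bias and variance. The other centers the estimator at the population least-squares fit, as in Yüzbaşı & Küçükarslan Yüzbaşı (2026). It still needs a law of large numbers, a triangular-array central limit theorem, and an expansion of the population fit.

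In this study, we show that the separate arguments are unnecessary. The three sums contribute at the same order to the characteristic function of a single observation, so one application of bounded convergence handles them together. What remains is Taylor's formula and the normal equations. We obtain both Theorem 2.1 of SIKM and their general Theorem B.1.

Our contribution is this arrangement of the proof, and its ingredients are classical. The expansion of the characteristic function comes from the textbook proof of the central limit theorem (Billingsley 1995, Sections 26–27). The least-squares algebra is that of Ruppert & Wand (1994). Treating the observations in a shrinking window as one random object is the idea behind the Poisson approximation of Falk & Reiss (1992) and the local empirical process of Einmahl & Mason (1997). Our key integral is the exponent in Campbell's formula for Poisson processes (Kingman 1993, Section 3.2). We use no result on Poisson or empirical processes.

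The closest study of the same estimator is Cattaneo, Titiunik & Yu (2025), who allow corners and develop inference that is uniform along the boundary. They obtain their pointwise results from standard local-polynomial arguments, assuming fourth moments and bounded ratios between bandwidths. The theorem proved here assumes neither.

Section 2 describes the setting, compares the arguments and states the theorem. Section 3 concludes. Appendix A contains the whole proof.

## 2 Methods

### 2.1 Set up and estimator

Let $(Y_i,R_i)$, $i=1,\dots,n$, be i.i.d. in $\mathbb R\times\mathbb R^d$. Unit $i$ is treated when $R_i\in\mathcal T$, and $c$ is a point on the boundary of $\mathcal T$. The sign $+$ refers to $\mathcal T$ and the sign $-$ to its complement. On the respective sides,
$$
Y_i=m_\pm(R_i)+\varepsilon_i,\qquad E[\varepsilon_i\mid R_i]=0,\qquad E[\varepsilon_i^2\mid R_i]=\sigma_\pm^2(R_i).
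$$
The target is the jump $m_+(c)-m_-(c)$.

Fix a polynomial order $p$. In multi-index notation, define the column vectors
$$
q(z)=(z^\alpha)_{|\alpha|\le p},\qquad \bar q(z)=(z^\alpha)_{|\alpha|=p+1},
$$
with the constant listed first in $q$. For positive bandwidths $h=(h_1,\dots,h_d)$ depending on $n$, define $N$, $H$ and $Z_i$ by
$$
N=nh_1\cdots h_d,\qquad H=\operatorname{diag}q(h),\qquad R_i=c+h\circ Z_i,
$$
where $\circ$ is the coordinatewise product. Then $q(R_i-c)=Hq(Z_i)$.

Given a kernel $K$, the estimator $\hat\beta^+$ is any measurable minimizer of
$$
\sum_{i=1}^n\{Y_i-q(R_i-c)'\beta\}^2K(Z_i)\,1\{R_i\in\mathcal T\},
$$
and $\hat\beta^-$ is defined likewise from the untreated units. The RD estimator is the difference of the intercepts, $\hat\beta_0^+-\hat\beta_0^-$.

### 2.2 Issues in Conventional Proofs

The proof in SIKM uses nine moment calculations:

- two for the Gram matrix, followed by Chebyshev's inequality;
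- three for the noise, followed by Lyapunov's theorem;
- four for the bias, one for each part of a decomposition of the Taylor remainder.

The two sides are then combined by an appeal to independence of the subsamples.

The sums are separated because they have different scales. The Gram matrix and the normalized bias have summands of the form $a(Z_i)/N$, while the noise has summands $b(Z_i)\varepsilon_i/\sqrt N$. However, this difference disappears in the characteristic function. Given $Z_i=z$, the term linear in $\varepsilon_i$ has mean zero, so
$$
E\left[\exp\left\{\mathrm i\left(\frac{a(z)}N+\frac{b(z)\varepsilon_i}{\sqrt N}\right)\right\}\,\middle|\,Z_i=z\right]
=1+\frac{\mathrm i\,a(z)-\tfrac12b(z)^2E[\varepsilon_i^2\mid Z_i=z]+o(1)}{N}.
$$
Integrating over $z$ contributes the Jacobian $N/n$, which turns $1/N$ into $1/n$. The $n$th power then converges to a normal characteristic function. Proposition A.1 makes this precise, and its one integral replaces the nine calculations and the appeal to independence.

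### 2.3 The Theorem

The following are Assumptions 2.1–2.4 of SIKM at the point $c$, in our notation. They concern the design, the kernel, the outcome and the bandwidths, in that order. Throughout, $U$ is a neighborhood of $c$.

**Assumption 2.1.** The vector $R_i$ has a density $f$ that is continuous on $U$, with $f(c)>0$. Within $U$, the region $\mathcal T$ coincides with $\{r:r_2\ge c_2\}$.

The hyperplane $r_2=c_2$ has probability zero, so its allocation is immaterial. If $d=1$, read the first coordinate for the second.

**Assumption 2.2.** The kernel $K\ge0$ is bounded and vanishes outside $Q=[-C_K,C_K]^d$. Its halves $K_+(z)=K(z)1\{z_2\ge0\}$ and $K_-(z)=K(z)1\{z_2<0\}$ each integrate to one, and the matrices $S_\pm=\int K_\pm\,qq'\,dz$ are nonsingular.

**Assumption 2.3.**

- (a) The functions $m_\pm$ are $p+1$ times continuously differentiable on $U$.
- (b) The functions $\sigma_\pm^2$ are continuous at $c$.
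- (c) For some $\delta>0$, $\sup_{r\in U}E[|\varepsilon_i|^{2+\delta}\mid R_i=r]<\infty$.

**Assumption 2.4.**

- (a) Each $h_j\to0$.
- (b) $Nh^{2\alpha}\to\infty$ whenever $|\alpha|=p$.
- (c) $Nh^{2\alpha}$ has a finite limit whenever $|\alpha|=p+1$.

Collect the Taylor coefficients in
$$
M_\pm=\left(\frac{\partial^\alpha m_\pm(c)}{\alpha!}\right)_{|\alpha|\le p},\qquad
M_{\pm,n}=\left(\frac{\partial^\alpha m_\pm(c)}{\alpha!}\,h^\alpha\right)_{|\alpha|=p+1},
$$
and set
$$
B_\pm=\int K_\pm\,q\bar q'\,dz,\qquad
\mathcal K_\pm=\int K_\pm^2\,qq'\,dz,\qquad
V_\pm=\frac{\sigma_\pm^2(c)}{f(c)}S_\pm^{-1}\mathcal K_\pm S_\pm^{-1}.
$$

**Theorem 2.1** (Local-linear RD estimator; SIKM, Theorem 2.1). Let Assumptions 2.1–2.4 hold with $d=2$ and $p=1$, and let $e_1=(1,0,0)'$. Then
$$
\begin{aligned}
\sqrt{nh_1h_2}\,\Big[&\hat\beta_0^+-\hat\beta_0^--\{m_+(c)-m_-(c)\}\\
&-e_1'\big(S_+^{-1}B_+M_{+,n}-S_-^{-1}B_-M_{-,n}\big)\Big]
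\xrightarrow{d}\mathcal N\big(0,\;e_1'(V_++V_-)e_1\big).
\end{aligned}
$$

Appendix A derives this from Theorem A.1, which treats all coefficients jointly for every $d$ and $p$.

Our statement corrects three misprints in SIKM. First, their displayed integral for $B$ omits the kernel and so diverges. Step 3 of their proof uses kernel-weighted moments, which give $B_\pm$ on the respective sides. Second, their matrix $H^{ll}$ multiplies a scalar, and we replace it by its first entry, $1$. Third, their monomial vector lists the constant twice, and we list it once.

## 3 Conclusion

We have derived the limiting distribution of the multivariate RD estimator from one limit of a characteristic function. The imaginary part of the limiting exponent gives the Gram matrix and the bias. Its real part gives the variance and the asymptotic independence of the two sides.

Some questions lie outside this argument. It relies on random sampling, so it does not cover spatially dependent data. It also gives no rate for the normal approximation and no uniformity along the boundary, for which we refer to Cattaneo et al. (2025).

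## Appendix A Asymptotic Theory

Assumptions 2.1–2.4 are in force. Parts (a) and (b) of Assumption 2.4 give $N\to\infty$. We take $n$ so large that $c+h\circ Q\subset U$. For $z\in Q$, the point $c+h\circ z$ is then treated exactly when $z_2\ge0$, so the two regressions have weights $K_\pm(Z_i)$.

Besides calculus and bounded convergence, we use two textbook facts.

- *Lévy's continuity theorem.* If $Ee^{\mathrm it'T_n}\to Ee^{\mathrm it'T}$ for every $t$, then $T_n\xrightarrow{d}T$.
- *Slutsky's lemma.* If $W_n\xrightarrow{d}W$ and $G_n$ converges in distribution to a constant nonsingular matrix $G$, then $G_n$ is invertible with probability tending to one and $G_n^{-1}W_n\xrightarrow{d}G^{-1}W$.

Normal laws are allowed to be degenerate.

### A.1 Local sums

Put $s^2(z)=\sigma_+^2(c)$ if $z_2\ge0$, and $s^2(z)=\sigma_-^2(c)$ otherwise.

**Proposition A.1.** Let $a_n,b:\mathbb R^d\to\mathbb R^k$ be measurable, uniformly bounded and zero outside $Q$, and let $a_n\to a$ pointwise. Then
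$$
T_n=\sum_{i=1}^n\left\{\frac{a_n(Z_i)}{N}+\frac{b(Z_i)\varepsilon_i}{\sqrt N}\right\}
\xrightarrow{d}\mathcal N\left(f(c)\int a\,dz,\;\; f(c)\int s^2\,bb'\,dz\right).
$$

*Proof.* By Lévy's theorem, it suffices to find the limit of $Ee^{\mathrm it'T_n}$. Replacing $a_n,a,b$ by $t'a_n,t'a,t'b$, we may take $k=1$ and $t=1$. We may also decrease $\delta$ so that $\delta\le1$. Then, for real $x$,
$$
|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le\min(x^2,|x|^3)\le|x|^{2+\delta}.
$$

Let $\xi_n$ be the first summand of $T_n$, and let $\varphi_n(z)=E[e^{\mathrm i\xi_n}\mid Z_1=z]$. Outside $Q$, $\varphi_n=1$. For $z\in Q$, apply the inequality to $x=b(z)\varepsilon_1/\sqrt N$. Since $E[\varepsilon_1\mid Z_1]=0$, Assumption 2.3(c) gives, uniformly on $Q$,
$$
\varphi_n(z)=e^{\mathrm ia_n(z)/N}\left\{1-\frac{b(z)^2E[\varepsilon_1^2\mid Z_1=z]}{2N}+O\big(N^{-1-\delta/2}\big)\right\}.
$$
By Assumption 2.3(b), the conditional variance tends to $s^2(z)$ uniformly on $Q$. Hence $N(\varphi_n-1)$ is uniformly bounded and tends pointwise to $\mathrm ia-s^2b^2/2$.

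The density of $Z_1$ is $(N/n)f(c+h\circ z)$, so bounded convergence yields
$$
n\big(Ee^{\mathrm i\xi_n}-1\big)=\int_QN\{\varphi_n(z)-1\}\,f(c+h\circ z)\,dz
\;\longrightarrow\;\psi:=f(c)\int\big(\mathrm ia-\tfrac12s^2b^2\big)\,dz.
$$
The summands are i.i.d., so $Ee^{\mathrm iT_n}=\{1+(\psi+o(1))/n\}^n\to e^\psi$, as required. ∎

### A.2 Local-polynomial estimator

**Theorem A.1** (Joint limit of the local-polynomial coefficients). For every $d$ and $p$, the two vectors
$$
\sqrt N\left\{H(\hat\beta^\pm-M_\pm)-S_\pm^{-1}B_\pm M_{\pm,n}\right\}
$$
converge jointly in distribution to independent $\mathcal N(0,V_\pm)$ vectors.

*Proof.* (Step 1) For $z\in Q$, define
$$
g_{\pm,n}(z)=\sqrt N\{m_\pm(c+h\circ z)-q(z)'HM_\pm\},
$$
and set $g_{\pm,n}=0$ elsewhere. Taylor's formula gives, uniformly on $Q$,
$$
g_{\pm,n}(z)=\bar q(z)'\sqrt N M_{\pm,n}+o\big(\sqrt N\max_jh_j^{p+1}\big).
$$
By Assumption 2.4(c), $\sqrt NM_{\pm,n}$ has a finite limit $\mu_\pm$, and each $\sqrt Nh_j^{p+1}$ is bounded. Thus $g_{\pm,n}\to\bar q'\mu_\pm$ uniformly on $Q$.

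(Step 2) The normal equations are
$$
\sum_{i=1}^nK_\pm(Z_i)q(Z_i)\{Y_i-q(Z_i)'H\hat\beta^\pm\}=0.
$$
Whenever $K_\pm(Z_i)\ne0$, we have $Y_i=q(Z_i)'HM_\pm+g_{\pm,n}(Z_i)/\sqrt N+\varepsilon_i$. Substituting and dividing by $\sqrt N$ gives
$$
\underbrace{\sum_{i=1}^n\frac{(K_\pm qq')(Z_i)}{N}}_{G_{\pm,n}}\;\sqrt NH(\hat\beta^\pm-M_\pm)
=\underbrace{\sum_{i=1}^n(K_\pm q)(Z_i)\left\{\frac{g_{\pm,n}(Z_i)}{N}+\frac{\varepsilon_i}{\sqrt N}\right\}}_{W_{\pm,n}}.
$$

(Step 3) Both sums have the form in Proposition A.1. Taking $b=0$ and letting $a_n$ list the entries of $K_\pm qq'$ shows that $G_{\pm,n}$ converges to the constant $f(c)S_\pm$. Taking
$$
a_n=\begin{pmatrix}K_+q\,g_{+,n}\\K_-q\,g_{-,n}\end{pmatrix},\qquad
b=\begin{pmatrix}K_+q\\K_-q\end{pmatrix}
$$
shows that $(W_{+,n},W_{-,n})$ has a jointly normal limit with marginals
$$
\mathcal N\big(f(c)B_\pm\mu_\pm,\;f(c)\sigma_\pm^2(c)\mathcal K_\pm\big).
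$$
These marginals are independent because $K_+K_-=0$.

By Slutsky's lemma, the vectors $\sqrt NH(\hat\beta^\pm-M_\pm)$ converge jointly to independent $\mathcal N(S_\pm^{-1}B_\pm\mu_\pm,V_\pm)$ vectors. Subtracting $S_\pm^{-1}B_\pm\sqrt NM_{\pm,n}$, which tends to $S_\pm^{-1}B_\pm\mu_\pm$, completes the proof. ∎

*Proof of Theorem 2.1.* Take the difference of the first coordinates in Theorem A.1, using $e_1'H=e_1'$ and $e_1'M_\pm=m_\pm(c)$. ∎

**Remark A.1** (A single regression). Theorem B.1 of SIKM concerns one regression function $m$, fitted at a point $r$ with the kernel $K_+$. It is the $+$ half of Theorem A.1, with $c=r$, $m_\pm=m$ and $\mathcal T=\{x:x_2\ge r_2\}$.

**Remark A.2** (Corners). The proof uses Assumption 2.4(b) only through $N\to\infty$, and it never uses $\int K_\pm=1$. It uses the shape of $\mathcal T$ only through the invariance of $\{z:z_2\ge0\}$ under $z\mapsto h\circ z$. Any union $A$ of orthants has the same invariance.

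Suppose, then, that $\mathcal T$ coincides with $c+A$ near $c$. Set $K_+=K1_A$ and $K_-=K-K_+$, and let $s^2$ equal $\sigma_+^2(c)$ on $A$ and $\sigma_-^2(c)$ elsewhere. If the resulting $S_\pm$ are nonsingular, Theorem A.1 holds with the same proof. This covers the corner of a two-threshold rule, an extension that SIKM anticipate in their footnote 9 and that Cattaneo et al. (2025) treat under their own conditions.
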